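\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sq}{\operatorname{sq}}

\begin{document}

\title{The distance between two quadrics has no semidefinite representation in dimension five and above}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Sheu and Xia measure the separation of two quadrics in $\R^n$ by a least squares residual, which they compute by a semidefinite program (SDP). We show that the residual cannot be replaced by the Euclidean distance. Let $n\ge5$ and let $E$ be an ellipsoid whose semiaxes $a_1\le\dots\le a_n$ satisfy $a_2<a_{n-2}$ and $a_3<a_{n-1}$; distinct semiaxes suffice. For every $r>0$, the cone of quadratic functions that are nonnegative on the $r$-neighbourhood of $E$ is not a projection of a spectrahedron. No SDP in which the second quadric enters linearly, up to a Lagrange multiplier, computes the distance, whatever its size and however it depends on $E$. If the second quadric is restricted to be an ellipsoid enclosing $E$, the size needed tends to infinity as $r\to0$. The proof finds Steiner's Roman surface in a magnified picture of the parallel surface of $E$. As applications, quadratic optimization over a product of two balls of dimensions at least five has no exact semidefinite relaxation, and the double well problem with an added cubic term always has one in three variables but not always in four. For the distance problem, the cases $n=3,4$ remain open.
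\end{abstract}

\section{Introduction}

This paper is about the problem
\[
{\rm (QDIST)}\qquad v(g)=\inf\{\,|x-y| \;:\; x\in\partial E,\ y\in\R^n,\ g(y)=0\,\},
\]
where $|\cdot|$ is the Euclidean norm, $g$ belongs to the space $\mathcal Q_n$ of polynomials of degree at most two, and
\[
E=\{x\in\R^n: x^TD^{-1}x\le1\},\qquad D={\rm diag}(a_1^2,\dots,a_n^2),\qquad 0<a_1\le\dots\le a_n .
\]
Let $B$ be the closed unit ball, $E_r=E+rB$ and $\Sigma_r=\partial E_r$. If $g$ is positive on $E$, then $v(g)>r$ exactly when $g$ is positive on $E_r$. So the problem is governed by the convex cone
\begin{equation}\label{cone}
{\bf K}_r=\{g\in\mathcal Q_n: g\ge0\text{ on }E_r\}.
\end{equation}
This cone appears in several familiar problems.
\begin{itemize}
\item[(i)] (Intersection of quadrics) P\'olik and Terlaky \cite{PT} asked how to decide whether two quadrics $f=0$ and $g=0$ meet. Nguyen, Sheu and Xia \cite{NSX} model this as (QSIC), the minimization of $f^2+g^2$. When the two Hessians are linearly independent, they obtain its value from one SDP, in which $g$ appears only through a multiple $\beta g$. They also offer this value as a measure of how far apart the quadrics are. It changes when $g$ is rescaled, however, and the geometric measure is $v(g)$. The intersection question itself has since been answered by conditions on the pencil \cite{WSN}.
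\item[(ii)] (Sums of ellipsoids) The members of ${\bf K}_r$ with negative definite Hessian define the ellipsoids that enclose the Minkowski sum $E+rB$. The $\mathcal S$-procedure gives a widely used sufficient condition for such an enclosure \cite[Sect.~3.7]{BEFB}.
\item[(iii)] (Two balls) We have $g\in{\bf K}_r$ if and only if $g(D^{1/2}u+ru')\ge0$ whenever $|u|\le1$ and $|u'|\le1$. Burer and Anstreicher \cite[Sect.~4.1]{BA} recently strengthened the Shor relaxation for quadratic programs with two such constraints.
\end{itemize}

A set is a \emph{spectrahedral shadow of size $m$}, or briefly a \emph{shadow}, if it has the form $\{g:\exists y,\ A(g,y)\succeq0\}$, where $A$ is an affine map into the symmetric $m\times m$ matrices. Linear equations may be added at no cost. The $\mathcal S$-lemma shows that ${\bf K}_0$ is a shadow, and one may hope for an $\mathcal S$-lemma with a margin $r>0$.

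Computational complexity does not stand in the way. The condition $g\notin{\bf K}_r$ can be written as four quadratic equations with slack variables, so for rational data it is decidable in polynomial time \cite{GP}. There are also methods for distance problems based on elimination \cite{UY} and on eigenvalues \cite{INT}. Nevertheless, under the condition
\begin{equation}\label{cond}
n\ge5,\qquad a_2<a_{n-2},\qquad a_3<a_{n-1},
\end{equation}
we show that ${\bf K}_r$ is not a shadow for any $r>0$. For $n\geq5$, condition \eqref{cond} can fail only if $n-3$ of the semiaxes coincide.

The first convex semialgebraic sets that are not shadows were found by Scheiderer \cite{Sch}. The closest later examples known to us are the separable states \cite{Faw} and the copositive cones of order at least five \cite{BKT}. Both families are NP-hard to optimize over as the dimension grows. Our strategy is Scheiderer's, in the form given by Fawzi \cite{Faw}: a semidefinite representation yields sums of squares, and these survive magnification at a generic point. The difficulty here is that quadratic functions on $\Sigma_r$ produce very few polynomials under magnification. Their quartic part is the square of a quadratic form. Apart from multiples of that form, a single cubic is available, and it is reducible. The main new step is to find among them a positive polynomial that is not a sum of squares. This is done in Sect.~2. It leads to the following results.
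\begin{itemize}
\item Under \eqref{cond}, no SDP of the type used in \cite{NSX} computes $v(g)^2$. For nested ellipsoids there is no semidefinite representation whose size is independent of $r$ (Sect.~3).
\item The problem in (iii) has no exact semidefinite relaxation when both balls have dimension at least five. The extension to quartic objectives suggested at the end of \cite{NSX} already fails for a double well with one fixed cubic term in four variables, and four is the least such number (Sect.~4).
\end{itemize}

\section{Preliminary: A quartic obstruction}

Let $\mathcal F$ be a family of bounded nonnegative functions on a set $X$. Write $\sq(\mathcal F)$ for the least dimension of a linear space $U$ of real functions on $X$ such that every member of $\mathcal F$ is a sum of squares of elements of $U$. If no finite-dimensional $U$ exists, put $\sq(\mathcal F)=\infty$. This number does not increase if we pass to a subfamily, compose with a map into $X$, or multiply the members by positive constants.

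The first lemma is the factorization theorem of \cite{GPT}, in the semialgebraic form used in \cite{Sch,Faw}. The second is a variant of the rescaling in \cite{BDP}. We include the short proofs.

\begin{lemma}\label{fact}
Let $X$ be a compact semialgebraic set, and let $K$ be a nonempty shadow of size $m$ whose members are polynomials nonnegative on $X$. Then $\sq(K|_X)\le m^2+1$, and this bound is attained with a space of semialgebraic functions.
\end{lemma}

\begin{proof}
Restrict $(g,y)$ to the affine hull of the feasible set. The kernel of $A$ at a relative interior point is contained in the kernel of $A$ at every point of this hull. After removing it, we may assume that $A\succeq 0$ is strictly feasible. For $x\in X$, the linear function $(g,y)\mapsto g(x)$ is nonnegative on the feasible set. By SDP duality there are $Z(x)\succeq0$ and $c(x)\ge0$ with
\[
g(x)={\rm tr}\big(Z(x)A(g,y)\big)+c(x)
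\]
on the affine hull. They can be chosen semialgebraically in $x$ \cite[Ch.~6]{vdD}. For feasible $(g,y)$ the trace is the sum of the squared entries of $Z(x)^{1/2}A(g,y)^{1/2}$. So we may take for $U$ the span of $\sqrt{c(x)}$ and the entries of $Z(x)^{1/2}$.
\end{proof}

\begin{lemma}\label{limit}
\begin{itemize}
\item[\rm(a)] Let $U$ be a space of functions on $X$ with $\dim U\le N$. There is a map $u:X\to[-2,2]^N$ with entries in $U$ such that every bounded sum of squares $g$ from $U$ equals $|Cu|^2$ for an $N\times N$ matrix $C$ with ${\rm tr}(C^TC)\le N\sup g$. In particular, these sums of squares are closed under uniform limits.
\item[\rm(b)] Suppose $\sq(\mathcal F_k)\le N$ for all $k$, and every $g\in\mathcal F$ is a uniform limit of functions $g_k$ with $g_k\in\mathcal F_k$ for large $k$. Then $\sq(\mathcal F)\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Only bounded elements of $U$ can occur in the squares. Take a basis $(b_i)$ of the subspace that they form. Choose points $x_j$ for which $|\det(b_i(x_j))|$ is at least half its supremum. By Cramer's rule, the basis with $u_i(x_j)=\delta_{ij}$ satisfies $|u_i|\le2$. Write $g=u^TGu$ with $G\succeq0$. Then $G_{jj}=g(x_j)$, and $C=G^{1/2}$ works. Pad with zeros if necessary.

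(b) Apply (a) to each $\mathcal F_k$, so that $g_k=|C_ku^{(k)}|^2$. Fix a free ultrafilter on the positive integers. Along it, $u^{(k)}$ converges pointwise to a map $u$ that does not depend on $g$, and the bounded matrices $C_k$ converge to some $C$. Then $g=|Cu|^2$.
\end{proof}

\begin{definition}
Let $\varphi$ be a cubic form on a finite-dimensional inner product space with norm $\|\cdot\|$. A \emph{witness} for $\varphi$ is a polynomial
\begin{equation}\label{wit}
W(x)=M\|x\|^4+l(x)\|x\|^2+\varphi(x)+Q(x),
\end{equation}
with $M>0$, $l$ a linear form and $\deg Q\le2$, which is positive everywhere and is not a sum of squares of polynomials. We call $\varphi$ \emph{obstructing} if it has a witness.
\end{definition}

If $\varphi$ is obstructing, so is $c\varphi+l\,\|\cdot\|^2$ for every $c\ne0$ and every linear form $l$. For $c<0$, substitute $-x$ for $x$. The next proof combines Scheiderer's argument with a Taylor expansion familiar from the study of sums of squares of $C^2$ functions \cite{Bony}.

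\begin{theorem}\label{local}
If $\varphi$ is obstructing, then the family of its witnesses, restricted to the unit ball $X$, has $\sq=\infty$.
\end{theorem}

\begin{proof}
Suppose that all witnesses are sums of squares from a finite-dimensional space $U$. The polynomials of degree at most four that are sums of squares from $U$ on $X$ form a shadow. By Lemma~\ref{fact}, we may therefore assume that $U$ consists of semialgebraic functions. Take $u$ from Lemma~\ref{limit}(a). Being semialgebraic, $u$ is $C^2$ near some interior point $a$ of $X$ \cite[Ch.~7]{vdD}.

Let $W$ be a witness. Expanding \eqref{wit} shows that $\varepsilon^3W((x-a)/\varepsilon)$ is again a witness for $\varphi$. The functions $\varepsilon^4W((x-a)/\varepsilon)$, $0<\varepsilon\le1$, are uniformly bounded on $X$. Hence they equal $|C_\varepsilon u(x)|^2$ with $C_\varepsilon$ bounded. For small $\varepsilon$ we get
\[
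W(x)=|\varepsilon^{-2}C_\varepsilon u(a+\varepsilon x)|^2,\qquad x\in X .
\]
Uniformly on $X$, we have $u(a+\varepsilon x)=T_\varepsilon(x)+o(\varepsilon^2)$ with $T_\varepsilon$ quadratic in $x$. So $|\varepsilon^{-2}C_\varepsilon T_\varepsilon|^2\to W$ uniformly on $X$. By Lemma~\ref{limit}(a), $W$ is a sum of squares of quadratics, a contradiction.
\end{proof}

We now construct obstructing cubics in four variables. Put
\begin{equation}\label{sigmap}
\sigma=t^2+s^2+w^2-2w-10,\qquad p=10(s^2+t^2)+4t^2w-4s^2t^2 .
\end{equation}
The polynomial $\rho$ in the next proof defines Steiner's Roman surface. Up to scaling, it is the Choi--Lam quartic \cite{CL} without its constant term.

\begin{lemma}\label{roman}
On the sphere $S=\{\sigma=0\}\subset\R^3$ we have $p\ge0$. There is $\delta>0$ such that $p+\delta$ does not agree on $S$ with a sum of squares of quadratics.
\end{lemma}

\begin{proof}
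Let $x=(s+t)/\sqrt2$ and $y=(s-t)/\sqrt2$. Then
\[
\rho:=p+(s^2+t^2)\sigma=4x^2y^2+x^2w^2+y^2w^2-4xyw .
\]
If $|w|\ge2$, then $w^2(x^2+y^2)\ge4|xyw|$. If $|x|\ge1$, then $x^2(4y^2+w^2)\ge4|xyw|$, and similarly if $|y|\ge1$. In the remaining box, $\sigma<2+4+4-10=0$. So $p=\rho\ge0$ on $S$.

Suppose that $p=\sum q_j^2$ on $S$ with $\deg q_j\le2$. Since $\sigma(0)\neq0$, we can subtract multiples of $\sigma$ to get $q_j(0)=0$. The polynomial $\rho$ vanishes on the $x$-, $y$- and $w$-axes, and each axis meets $S$ in two nonzero points. So $q_j$ has three zeros on each axis and vanishes on it. Therefore $q_j\in{\rm span}(xy,xw,yw)$, and $\rho-\sum q_j^2$ equals $-4xyw$ plus a quartic form.

This difference vanishes on $S$, so it equals $\sigma k$ with $k\ne0$ and $\deg k\le2$. But $\sigma k$ has a nonzero term of degree at most two, a contradiction. The existence of $\delta$ now follows from Lemma~\ref{limit}(a).
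\end{proof}

\begin{theorem}\label{normal}
In orthonormal coordinates $(t,s,w,h)$ on $\R^4$, consider a sequence of cubics
\begin{equation}\label{nf}
\varphi=t\,\big(h(s+\kappa h)+\eta\, tw+\theta\, t^2\big)
\end{equation}
along which $\kappa$ is bounded, $\eta\ne0$, $\eta\to0$ and $\theta/\eta\to0$. Then all but finitely many of them are obstructing.
\end{theorem}

\begin{proof}
Write $x=(t,s,w,h)$ and $\bar h=h/\eta$. With $\delta$ from Lemma~\ref{roman}, define
\[
W=M(\sigma+h^2)^2+10(s^2+t^2)+\delta+\bar h^2+\frac4\eta\,\varphi .
\]
Since $\sigma+h^2=\|x\|^2-2w-10$, this has the form \eqref{wit} for the cubic $4\varphi/\eta$. Completing the square gives
\begin{align}
W&=M(\sigma+h^2)^2+\big(\bar h+2t(s+\kappa h)\big)^2+P,\label{sq}\\
P&=10(s^2+t^2)+\delta+4t^2w+4(\theta/\eta)t^3-4t^2(s+\kappa h)^2 .\nonumber
\end{align}
The coefficients of $P$ are bounded along the sequence. We can therefore fix $M$ so large that every $W$ in the sequence is positive outside one fixed ball. Since $p+\delta>0$ on $S$, we can also require
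\begin{equation}\label{pos}
M\sigma^2+p+\delta>0\quad\text{on }\R^3 .
\end{equation}

\emph{Positivity.} Suppose that infinitely many of the $W$ have a point with $W\le0$. These points are bounded. By \eqref{sq}, $\bar h$ is bounded at them, so $h=\eta\bar h\to0$. Dropping the middle term of \eqref{sq} and passing to a limit point contradicts \eqref{pos}.

\emph{Sums of squares.} In the variables $(t,s,w,\bar h)$, the coefficients of $W$ converge to those of
\[
W_\infty=M\sigma^2+p+\delta+(\bar h+2ts)^2 .
\]
If infinitely many of the $W$ were sums of squares, then $W_\infty=\sum q_j^2$ with $\deg q_j\le2$. As a polynomial in $\bar h$, $W_\infty$ is monic of degree two. So $q_j=c_j\bar h+k_j$, where $c_j,k_j$ are polynomials in $(t,s,w)$ and $\sum c_j^2=1$. The $c_j$ must then be constants. Substituting $\bar h=-2ts$ writes $M\sigma^2+p+\delta$ as a sum of squares of quadratics, contrary to Lemma~\ref{roman}.
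\end{proof}

\section{Lower bounds for (QDIST) under condition (\ref{cond})}

To make the results independent of conventions about signs and strict inequalities, we use the families
\begin{align*}
\mathcal E_r&=\{g\in\mathcal Q_n: g>0\text{ on }E_r,\ \nabla^2g\prec0\},\\
\mathcal P_r&=\{g\in\mathcal Q_n: g>0\text{ on }E_r,\ g\text{ takes a negative value on }\R^n\},\\
\mathcal N_r&=\{g\in\mathcal Q_n: g\ge0\text{ on }\Sigma_r\}.
\end{align*}
Thus $\mathcal E_r\subset\mathcal P_r\subset{\bf K}_r\subset\mathcal N_r$. The members of $\mathcal E_r$ define the ellipsoids that enclose $E$ with clearance greater than $r$.

\begin{theorem}\label{main}
Assume \eqref{cond} and let $r>0$. No shadow $K$ satisfies $\mathcal P_r\subset K\subset\mathcal N_r$. In particular, ${\bf K}_r$ is not a shadow.
\end{theorem}

\begin{theorem}\label{nested}
Assume \eqref{cond}. Let $m(r)$ be the least size of a shadow $K$ with $\mathcal E_r\subset K\subset\mathcal N_r$, with $m(r)=\infty$ if there is none. Then $m(r)\to\infty$ as $r\to0^+$.
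\end{theorem}

Regard $\mathcal P_r$ and $\mathcal E_r$ as families of functions on $\Sigma_r$. By Lemma~\ref{fact}, it suffices to prove
\begin{equation}\label{goal}
\sq(\mathcal P_r)=\infty\quad(r>0),\qquad \lim_{r\to0^+}\sq(\mathcal E_r)=\infty .
\end{equation}

\subsection{Finding an obstructing cubic}

We first reduce \eqref{goal} to dimension five. By \eqref{cond}, there is a unit vector $e\in{\rm span}(e_3,\dots,e_{n-2})$ with $a_2^2<e^TDe<a_{n-1}^2$. Let $\pi$ be the orthogonal projection onto ${\rm span}(e_1,e_2,e,e_{n-1},e_n)$. Restricting the support function $\sqrt{v^TDv}$ to this space shows that $E'=\pi E$ has squared semiaxes $a_1^2,a_2^2,e^TDe,a_{n-1}^2,a_n^2$. Moreover $\pi E_r=E'_r$, and every point of $\partial E'_r$ is the image of a point of $\Sigma_r$.

If $g\in\mathcal P_r(E')$, then $g\circ\pi\in\mathcal P_r(E)$. If $g\in\mathcal E_r(E')$, then $g\circ\pi-|x|^2/k\in\mathcal E_r(E)$ for large $k$. By Lemma~\ref{limit}(b), both numbers in \eqref{goal} are at least as large for $E$ as for $E'$. So, until \eqref{goal} is proved, we assume
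\[
n=5,\qquad D={\rm diag}(d_1,\dots,d_5),\qquad 0<d_1\le d_2<d_3<d_4\le d_5 .
\]

For a unit vector $v$, a number $r\ge0$ and $\xi\in v^\perp$, put
\begin{equation}\label{forms}
b=v^TDv,\qquad \ell(\xi)=v^TD\xi,\qquad q(\xi)=\xi^TD\xi-\frac{\ell(\xi)^2}{b},\qquad \|\xi\|^2=q(\xi)+r\sqrt b\,|\xi|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $q$ is positive definite on $v^\perp$. The vector $v$ in the next lemma is close to the normal at an umbilic of the ellipsoid formed by the three middle axes.

\begin{lemma}\label{umbilic}
For every $r\ge0$ there is a unit vector $v$ such that $\ell(\xi)|\xi|^2$ is obstructing on $(v^\perp,\|\cdot\|)$.
\end{lemma}

\begin{proof}
Since $d_2<d_2d_4/d_3<d_4$, there is a unit vector $v^0\in{\rm span}(e_2,e_4)$, with both coordinates nonzero, such that $(v^0)^TDv^0=d_2d_4/d_3$. For small $\tau$, let
\[
v=v^0\cos\tau+e_3\sin\tau,\qquad u_1=Dv-bv,\qquad u_2=v\times Dv,
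\]
where the cross product is taken in ${\rm span}(e_2,e_3,e_4)$. The vectors $u_1,u_2,e_1,e_5$ form a Euclidean orthogonal basis of $v^\perp$, also at $\tau=0$. The form $\ell$ vanishes on the last three, and $\ell(u_1)=|u_1|^2>0$. The planes ${\rm span}(u_1,u_2)$ and ${\rm span}(e_1,e_5)$ are orthogonal for $q$ as well.

Let $\lambda=q(u_2)/|u_2|^2>0$ and
\[
R=q-\lambda|\cdot|^2=\|\cdot\|^2-(\lambda+r\sqrt b)\,|\cdot|^2 .
\]
It suffices to show that $\ell R$ is obstructing. We bring it to the form \eqref{nf}.

\emph{The plane ${\rm span}(u_1,u_2)$.} By definition $R(u_2)=0$. Write $R(\cdot,\cdot)$ for the bilinear form of $R$, and $\langle\cdot,\cdot\rangle$ for that of $\|\cdot\|^2$. Then
\[
R(u_1,u_2)=\langle u_1,u_2\rangle=u_1^TDu_2=\det(v,Dv,D^2v)=v_2v_3v_4\prod_{2\le i<j\le4}(d_j-d_i).
\]
This has exact order $\tau$. Next, $R(u_1)$ is a smooth function of $\tau$, and it is even by the reflection $e_3\mapsto-e_3$. At $\tau=0$ the vector $u_2$ is parallel to $e_3$, so $\lambda=d_3$. Computing the determinant of $D$ on ${\rm span}(e_2,e_4)$ in the orthonormal basis $v^0,u_1/|u_1|$ gives $q(u_1)/|u_1|^2=d_2d_4/b=d_3$. Hence $R(u_1)$ vanishes at $\tau=0$, and $R(u_1)=O(\tau^2)$.

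Replace $u_1$ by $u_1-\langle u_1,u_2\rangle u_2/\|u_2\|^2$. This preserves $R(u_1,u_2)$ and the estimate $R(u_1)=O(\tau^2)$. Let $t,w$ be the coordinates along $u_1/\|u_1\|$ and $u_2/\|u_2\|$. Then $\ell$ is a positive multiple of $t$. On this plane $R=\eta'tw+\theta't^2$, where $\eta'$ has exact order $\tau$ and $\theta'=O(\tau^2)$.

\emph{The plane ${\rm span}(e_1,e_5)$.} Relative to $\|\cdot\|^2$, the eigenvalues of $R$ are
\[
-\alpha=\frac{d_1-\lambda}{d_1+r\sqrt b},\qquad \beta=\frac{d_5-\lambda}{d_5+r\sqrt b}.
\]
Both $\alpha$ and $\beta$ have positive limits as $\tau\to0$. Choose $\|\cdot\|$-orthonormal coordinates $s,h$ such that $R$ vanishes on the $s$-axis. Comparing traces and determinants, and changing the sign of $s$ if necessary, we get $R=2\sqrt{\alpha\beta}\,hs+(\beta-\alpha)h^2$.

Thus $\ell R$ is a positive multiple of a cubic \eqref{nf} in which $\kappa$ is bounded, $\eta$ has exact order $\tau$, and $\theta=O(\tau^2)$. Theorem~\ref{normal} applies as $\tau\to0$ with $\tau\ne0$.
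\end{proof}

The next lemma turns a witness into a function that is positive on a whole hypersurface.

\begin{lemma}\label{blow}
Let $\Sigma$ be the boundary of a compact convex body in the half-space $\{(\zeta,z)\in\R^4\times\R:z\ge0\}$, and let $\psi$ be continuous on $\Sigma$. Suppose that, near the origin, $\Sigma$ is a graph $z=\gamma(\zeta)$ on which
\[
\gamma(\zeta)=\|\zeta\|^2+O(\|\zeta\|^3),\qquad \psi=\varphi(\zeta)+O(\|\zeta\|^4),
\]
with $\varphi$ obstructing. For a witness \eqref{wit}, define the quadratic function
\[
g_\varepsilon(\zeta,z)=\varepsilon^{-1}Mz^2+l(\zeta)z+\varepsilon^3Q(\zeta/\varepsilon).
\]
Then $g_\varepsilon+\psi>0$ on $\Sigma$ for small $\varepsilon>0$. Moreover, let $\mathcal F$ be a family on $\Sigma$ which, for each witness, contains $g_\varepsilon+\psi$ for all sufficiently small $\varepsilon$. Then $\sq(\mathcal F)=\infty$.
\end{lemma}

\begin{proof}
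On the graph, put $\zeta=\varepsilon x$. Then $z=\varepsilon^2\|x\|^2(1+O(\|\zeta\|))$, so
\begin{equation}\label{est}
\varepsilon^{-3}(g_\varepsilon+\psi)=W(x)+O\big(\|\zeta\|(1+\|x\|^4)\big),
\end{equation}
with a constant independent of $\varepsilon$. There is $c>0$ with $W(x)\ge c(1+\|x\|^4)$. So \eqref{est} is positive on a neighbourhood of the origin in $\Sigma$ that does not depend on $\varepsilon$.

By convexity, the body meets $\{z=0\}$ only at the origin. Hence $z\ge z_0>0$ on the rest of $\Sigma$. There $g_\varepsilon+\psi\ge Mz_0^2/\varepsilon-O(1)$, which is positive for small $\varepsilon$.

Finally, compose $\mathcal F$ with $x\mapsto(\varepsilon x,\gamma(\varepsilon x))$, $\|x\|\le1$, and multiply by $\varepsilon^{-3}$. By \eqref{est}, every witness is a uniform limit of members of these families as $\varepsilon\to0$. Lemma~\ref{limit}(b) and Theorem~\ref{local} give $\sq(\mathcal F)=\infty$.
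\end{proof}

\subsection{Arbitrary quadrics at a fixed distance}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $v$ from Lemma~\ref{umbilic}. The body $E_r$ is smooth and strictly convex, with support function $H(y)=\sqrt{y^TDy}+r|y|$. Near $x^0=\nabla H(v)$, its boundary is parametrized by $x=\nabla H(v+\xi)$, $\xi\in v^\perp$. Put
\[
G(\xi)=H(v+\xi)=\sqrt b\,\sqrt{(1+\ell/b)^2+q/b}+r\sqrt{1+|\xi|^2}.
\]
The Taylor terms of $G$ of degrees two and three are
\[
G_2=\frac{\|\xi\|^2}{2\sqrt b},\qquad G_3=-\frac{\ell\,q}{2b^{3/2}} .
\]
Let $\Gamma$ be the Hessian of $G_2$, and let $\Pi$ be the Euclidean projection onto $v^\perp$. We use the affine coordinates
\[
\zeta=\Gamma^{-1}\Pi(x-x^0),\qquad z=2\sqrt b\;v^T(x^0-x).
\]
Then $z\ge0$ on $E_r$. At $x=\nabla H(v+\xi)$ we have $\Pi x=\nabla G(\xi)$, and Euler's identity for $H$ gives $v^Tx=G(\xi)-\xi^T\nabla G(\xi)$. Therefore
\[
\zeta=\xi+\Gamma^{-1}\nabla G_3(\xi)+O(|\xi|^3),\qquad \frac{z}{2\sqrt b}=G_2(\xi)+2G_3(\xi)+O(|\xi|^4).
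\]
The first formula gives $G_2(\zeta)=G_2(\xi)+3G_3(\xi)+O(|\xi|^4)$. So $\Sigma_r$ is locally a graph over $\zeta$, and on it the quadratic function $\psi=z-\|\zeta\|^2$ satisfies
\[
\psi=\frac{\ell(\zeta)q(\zeta)}{b}+O(|\zeta|^4)=\frac{\ell(\zeta)}{b}\|\zeta\|^2-\frac{r}{\sqrt b}\,\ell(\zeta)|\zeta|^2+O(|\zeta|^4).
\]
Since $r>0$, this cubic is obstructing, and Lemma~\ref{blow} applies.

For small $\varepsilon$, the quadratic function $g_\varepsilon+\psi$ is positive on $\Sigma_r$. For fixed $z$, its quadratic part in $\zeta$ is $-\|\zeta\|^2+O(\varepsilon\|\zeta\|^2)$. So it is strictly concave on each hyperplane $z={\rm const}$, and it takes negative values. Each point of $E_r$ lies on a segment in such a hyperplane with endpoints in $\Sigma_r$. Hence the function is positive on $E_r$, and it belongs to $\mathcal P_r$. Lemma~\ref{blow} gives $\sq(\mathcal P_r)=\infty$.
\end{proof}

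The SDP of \cite{NSX} maximizes a scalar subject to a matrix inequality in which $g$ carries a variable multiplier $\beta$. This freedom does not help with the distance.

\begin{corollary}
Assume \eqref{cond}. There is no affine matrix map $A$, even one depending arbitrarily on $E$, such that
\[
v(g)^2=\sup\{\gamma:\ A(\gamma,\beta g,y)\succeq0\text{ for some }\beta\in\R\text{ and some }y\}
\]
for every $g\in\mathcal Q_n$ that has a real zero.
\end{corollary}

\begin{proof}
Suppose $A$ exists, and fix $r>0$. Let $K'$ be the convex set of all $g$ with $A(\gamma,g,y)\succeq0$ for some $y$ and some $\gamma>r^2$. No member of $K'$ has a zero on $\Sigma_r$, because such a zero would give $v(g)\le r$. As $K'\times\Sigma_r$ is connected, all members have the same sign on $\Sigma_r$. Replacing $K'$ by $-K'$ if necessary, assume that it is positive.

Each $g\in\mathcal P_r$ has $v(g)>r$, so a multiple of it, necessarily a positive one, lies in $K'$. Hence $K=\{\lambda g:\lambda>0,\ g\in K'\}$ lies between $\mathcal P_r$ and $\mathcal N_r$. It is a shadow: homogenize $A$, and write each strict inequality $c>0$ as $\left(\begin{smallmatrix}c&1\\1&c'\end{smallmatrix}\right)\succeq0$ with a new variable $c'$. This contradicts Theorem~\ref{main}.
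\end{proof}

\subsection{Nested ellipsoids}

\begin{proof}[Proof of Theorem~\ref{nested}]
Suppose that $\sq(\mathcal E_r)\le N$ along a sequence $r\to0^+$. Put $f(x)=(1-x^TD^{-1}x)/2$. On $\partial E$, put $\psi_0(x)=-|D^{-1}x|$ and let $\nu(x)$ be the outer unit normal. The map $x\mapsto x+r\nu(x)$ takes $\partial E$ onto $\Sigma_r$. For $g\in\mathcal Q_5$,
\[
(g+f/r)\big(x+r\nu(x)\big)\longrightarrow g(x)+\psi_0(x)\quad\text{uniformly on }\partial E .
\]
Suppose that the limit is positive on $\partial E$. For small $r$, the function $g+f/r$ is then strictly concave and positive on $\Sigma_r$, so it belongs to $\mathcal E_r$. By Lemma~\ref{limit}(b), the family
\[
\mathcal F=\{g+\psi_0:\ g\in\mathcal Q_5,\ g+\psi_0>0\text{ on }\partial E\}
\]
has $\sq(\mathcal F)\le N$.

Now take $v$ from Lemma~\ref{umbilic} with $r=0$, so that $\|\cdot\|^2=q$. Define affine coordinates $\zeta\in v^\perp$ and $z$ by
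\[
\sqrt b\,D^{-1}x=\zeta+cv,\qquad \omega=c+\ell(\zeta)/b,\qquad z=2b(1-\omega).
\]
Then $E=\{q(\zeta)+b\omega^2\le b\}\subset\{z\geq0\}$. On $\partial E$, near $(\zeta,z)=0$, we have $z=q(\zeta)+O(|\zeta|^4)$ and $c=1-\ell/b-q/(2b)+O(|\zeta|^4)$. Hence
\[
-\sqrt b\,\psi_0=\sqrt{c^2+|\zeta|^2}=1-\frac{\ell}{b}-\frac{q}{2b}+\frac{|\zeta|^2}{2}+\frac{\ell\,|\zeta|^2}{2b}+O(|\zeta|^4).
\]
So, after subtracting a quadratic function from $\psi_0$, we obtain a function $\psi$ as in Lemma~\ref{blow}. That lemma gives $\sq(\mathcal F)=\infty$, a contradiction.
\end{proof}

Two examples show that some restriction on $E$ is needed, and that the second quadric must be allowed to move off centre.

\begin{example}
If $E$ is a ball, so is $E_r$, and the $\mathcal S$-lemma represents ${\bf K}_r$ with size $n+2$. If $n=2$, the set $\{(x,xx^T):x\in\Sigma_r\}$ is a compact semialgebraic curve, so its convex hull is a shadow \cite{Sch2}. The affine functions that are nonnegative on a shadow again form a shadow \cite{NP}. So $\mathcal N_r$ is one, and Theorem~\ref{main} has no analogue in the plane.
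\end{example}

\begin{example}
Let $n\ge2$ and let $g(x)=g_0+x^TGx$ be concentric with $E$. By Polyak's $\mathcal S$-procedure for two homogeneous constraints \cite[Theorem~4.1]{Pol}, $g\in{\bf K}_r$ if and only if there are $\alpha,\beta\ge0$ with $\alpha+\beta\le g_0$ and
\[
\begin{pmatrix}D^{1/2}GD^{1/2}+\alpha I& rD^{1/2}G\\ rGD^{1/2}& r^2G+\beta I\end{pmatrix}\succeq0 .
\]
The size of this representation does not depend on $r$.
\end{example}

\section{Applications}

\subsection{Quadratic programs over two balls}

\begin{theorem}
Let $X$ be a product of two unit balls, each of dimension at least five. Then neither the cone of quadratic functions nonnegative on $X$ nor the set ${\rm conv}\{(x,xx^T):x\in X\}$ is a shadow.
\end{theorem}

\begin{proof}
Let $u,u'$ consist of the first five coordinates of the two factors, and take $D={\rm diag}(1,2,3,4,5)$. The preimage of the cone under the linear map $g\mapsto g(D^{1/2}u+u')$ is ${\bf K}_1$. By Theorem~\ref{main}, the cone is not a shadow. It consists of the affine functions that are nonnegative on the convex hull, so the convex hull is not a shadow either.
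\end{proof}

In these dimensions, therefore, no finite system of linear matrix inequalities, with any auxiliary variables, can make the relaxations of \cite{BA} exact for all quadratic objectives.

\subsection{Problem (DWP) with a cubic term}

The model of \cite{NSX} includes the double well problem (DWP). Its isotropic case is the minimization of $M|x|^4+l(x)|x|^2+Q(x)$, with $M>0$, $l$ linear and $\deg Q\le2$. For a fixed cubic form $\varphi$ on $\R^d$, let $\mathcal W(\varphi)$ be the set of nonnegative polynomials obtained by adding $\varphi$ to such an objective. Sums of squares certificates for quartics of this kind are also studied in \cite{ZC}.

\begin{theorem}\label{dwp}
\begin{itemize}
\item[\rm(a)] For $d=4$ and $\varphi=x_1(x_2x_3+\eta x_1x_4)$ with $\eta\neq0$ sufficiently small, $\mathcal W(\varphi)$ is not a shadow.
\item[\rm(b)] For $d\le3$ and every $\varphi$, each member of $\mathcal W(\varphi)$ is a sum of squares. Hence $\mathcal W(\varphi)$ is a shadow, and no cubic in at most three variables is obstructing.
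\end{itemize}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{normal}, $\varphi$ is obstructing, and $\mathcal W(\varphi)$ contains all its witnesses. Apply Theorem~\ref{local} and Lemma~\ref{fact}.

(b) For $d\le2$ this is Hilbert's theorem, so let $d=3$. We use the following result of Blekherman \cite[Sects.~1--2]{Ble}. A positive definite quartic form in four variables on the boundary of the cone of sums of squares is a sum of squares of four quadratic forms that have no common nontrivial complex zero.

Suppose that $W\geq0$ has leading form $|x|^4$ and is not a sum of squares. Join its homogenization to the interior point $(x_0^2+|x|^2)^2$ of that cone. The segment crosses the boundary at a positive definite form. Setting $x_0=0$ there, we get $|x|^4=\sum_{j=1}^4q_j^2$, where the ternary quadratic forms $q_j$ have no common nontrivial complex zero.

The symmetric biquadratic forms in $x,y\in\R^3$ that vanish for $x=y$ form a space of dimension $21-15=6$. They are therefore exactly the quadratic forms in $x\times y$. So
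\[
\sum_jq_j(x)q_j(y)=|x|^2|y|^2-(x\times y)^TC(x\times y),
\]
and after a rotation $C={\rm diag}(c_1,c_2,c_3)$. In the basis $x_1^2,x_2^2,x_3^2,x_2x_3,x_1x_3,x_1x_2$, the Gram matrix is $A\oplus2C$. Here $A_{ii}=1$ and $A_{ij}=1-c_k$ for $\{i,j,k\}=\{1,2,3\}$. This matrix is positive semidefinite of rank at most four.

If all $c_k>0$, then $A$ has rank one, and its off-diagonal entries, being less than $1$, all equal $-1$. No matrix of rank one has this form. So some $c_k$ vanishes, say $c_3$. Then $(1,-1,0)\in\ker A$, and every $q_j$ lies in ${\rm span}(x_1^2+x_2^2,x_3^2,x_1x_3,x_2x_3)$. All these forms vanish at $(1,\sqrt{-1},0)$, a contradiction.
\end{proof}

\section{Conclusion and Discussion}

The semidefinite treatment of two quadrics in \cite{NSX} handles their algebraic residual, but it cannot be extended to their Euclidean distance. Under \eqref{cond}, the cone ${\bf K}_0$ has a representation of size $n+2$, while ${\bf K}_r$ has none for any $r>0$. This happens although the problem has only two quadratic constraints and membership can be tested in polynomial time.

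Three questions are not settled here. The first is the case $n=3,4$. Theorem~\ref{dwp}(b) shows that our obstruction does not exist there, but it does not provide a representation. The second concerns ellipsoids other than balls that violate \eqref{cond} through repeated semiaxes, such as ellipsoids of revolution. The third is whether $m(r)$ in Theorem~\ref{nested} is finite for each $r>0$ and, if so, how fast it grows.

\end{document}
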